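# The price of simple menus in robust screening

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller offers one good to a buyer whose valuation takes one of $m$ equally spaced values. She knows only the first $n$ moments of its distribution and maximizes worst-case revenue. We determine how much she can lose by posting a price instead of using the optimal mechanism. For the valuations $1,\dots,m$ and fixed $n$, the largest ratio of the two revenue guarantees is $(C_n+o(1))\,m^{1/e_n}/\ln m$, where $e_n=\sum_{i=0}^n1/i!$ and $C_n$ is explicit. The exponents $1/2,\,2/5,\,3/8,\dots$ therefore converge to $1/e$. If $n\to\infty$ with $n=o(\sqrt m)$, the ratio is $(m/n^2)^{1/e+o(1)}$. For fixed $n$ and $K$ we also find, on every equally spaced grid, the order of the worst-case loss of menus with $K$ prices, both against the optimal robust mechanism and against a seller who knows the distribution.

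**Keywords** Screening · Posted prices · Menu size · Moment ambiguity · Robust optimization

**Mathematics Subject Classification** 90C47 · 91B26 · 44A60

## 1 Introduction

A seller who knows the distribution of a buyer's valuation can do no better than post a price. Under ambiguity a longer menu may guarantee more. Pınar and Kızılkale [10] examined this issue for finitely many equally spaced valuations. When the mean is known, they found an optimal ascending menu and reported an instance in which the best posted price loses 25 to 30%. When the variance is also known, they gave conditions under which a posted price is optimal, and concluded that the additional moment works in favor of posted prices. The present paper determines how far that conclusion can be carried, with any number of moments.

We use the model of [10] and take the spacing of the valuations as the unit of money. The valuation is then $a+x$, where $a>0$ is the lowest valuation, $x\in\{0,1,\dots,X\}$ and $X=m-1\ge1$. A *prior* $f$ is a probability mass for $x$. We write $G_f(y)$ for the probability that $x\ge y$, for real $y\ge0$. A *class of order $n$* is a non-empty set $P$ consisting of all priors with prescribed values of $\mathbb E[x],\dots,\mathbb E[x^n]$. Prescribing these is the same as prescribing the first $n$ moments of the valuation. Orders 1 and 2 give the ambiguity sets of Sections 3 and 4 of [10].

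A mechanism in [10] is described by a non-decreasing allocation vector with entries in $[0,1]$, and payments follow from the allocation. Let $\lambda_0,\dots,\lambda_X$ be the increments of that vector. Then $\lambda\ge0$, $\sum_y\lambda_y\le1$, and the expected revenue is
$$\pi(\lambda,f)=\sum_{y=0}^X\lambda_y\,(a+y)\,G_f(y).$$
Thus a mechanism is a lottery over prices. It is a *$K$-price menu* if at most $K$ of the $\lambda_y$ are non-zero. The case $K=1$ corresponds to a posted price.

Let $V(P)=\max_\lambda\min_{f\in P}\pi(\lambda,f)$, and let $V_K(P)$ be the same maximum over $K$-price menus. Posting $a$ shows that $V_K(P)\ge a$. A seller who knows $f$ earns $\mathrm{Rev}(f)=\max_y(a+y)G_f(y)$, and the minimax theorem gives
$$V(P)=\min_{f\in P}\mathrm{Rev}(f);\tag{1}$$
see also [3]. We study the *gap* and the *competitive ratio*
$$\Gamma_{n,K}=\sup_P\frac{V(P)}{V_K(P)},\qquad \Lambda_{n,K}=\sup_P\ \inf_{\lambda}\ \sup_{f\in P}\frac{\mathrm{Rev}(f)}{\pi(\lambda,f)}.$$
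Here $P$ ranges over the classes of order $n$ on the given grid, and $\lambda$ over $K$-price menus. The definitions and (1) imply
$$1\le\Gamma_{n,K}\le\Lambda_{n,K}\le\sup_P\max_{f\in P}\frac{\mathrm{Rev}(f)}{V_K(P)}.\tag{2}$$

### 1.1 Related literature

For continuous valuations, Carrasco et al. [2] characterize max-min mechanisms under moment conditions, and Chen, Hu and Wang [3] study them through (1). Giannakopoulos, Poças and Tsigonias-Dimitriadis [7] show that, given the mean and variance, the competitive ratio of a posted price is quadratic in the coefficient of variation, while that of a lottery is logarithmic. Wang [13] introduced finite menus in robust selling and solved the mean-support case. Van Eck, Kleer and van Leeuwaarden find the optimal posted price given the mean, variance and support [11], and the optimal finite menus given the mean and variance on an unbounded support [12].

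These explicit solutions for simple mechanisms involve at most two moments. The exponents below for $n=1$ and for $(n,K)=(2,1)$ can be extracted from them in the continuous model, and we do not regard those cases as new.

The closest work on higher moments is by Cristi, Russo and Zhang [5]. They show that on an unbounded support even the whole moment sequence gives no constant competitive ratio, for prices or for lotteries. They use moment-matching distributions on well-separated points, as do Correa et al. [4] for prophet inequalities. Their theorems give no rate in terms of the range of valuations, and their benchmark is the informed seller.

Our hard priors share a pattern with the residue-class family of [5], which lives on a geometric grid: each moment is carried by a block of consecutive points. With geometric spacing our construction would yield only the exponent $1/(nK+1)$, which tends to zero. The new ingredient is a spacing whose logarithmic steps shrink factorially, together with a proof that the resulting exponent is optimal.

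In Section 5 we match additional moments by a small signed correction, obtained from linear programming duality and a polynomial inequality. Megow, Stein and Verschae [9] use this technique for a search problem. The polynomial estimate follows Ehlich and Zeller [6], and the scale $n\approx\sqrt m$ is familiar from approximate inclusion-exclusion [8].

### 1.2 Contributions

Define
$$e_{n,K}=1+\sum_{i=1}^n\frac1{((i-1)!)^K}\sum_{l=1}^K\frac1{i^{\,l}},\qquad\text{so that}\qquad e_n:=e_{n,1}=\sum_{i=0}^n\frac1{i!}.$$
For fixed $n$ and $K$ and the valuations $1,\dots,m$, Theorem 1 gives
$$\Gamma_{n,K}=\Theta\!\left(m^{1/e_{n,K}}/\ln m\right),\qquad\Lambda_{n,K}=\Theta\!\left(m^{1/e_{n,K}}\right).$$
The theorem also covers every other equally spaced grid. Some values of $1/e_{n,K}$ follow.

| | $n=1$ | $n=2$ | $n=3$ | limit |
|---|---|---|---|---|
| $K=1$ | $1/2$ | $2/5$ | $3/8$ | $1/e\approx0.368$ |
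| $K=2$ | $1/3$ | $4/15$ | $36/139$ | $\approx0.258$ |
| $K=3$ | $1/4$ | $8/39$ | $108/533$ | $\approx0.203$ |

We always have $e_{n,K}<K+2=e_{1,K+1}$. Hence, for large $m$, a seller with $K+1$ prices who knows only the mean has a better worst-case competitive ratio than a seller with $K$ prices who knows any fixed number of moments.

Theorem 2 identifies the leading constant of the gap for a posted price, with $n$ and $a$ fixed. Theorem 3 allows $n$ to grow with $m$. In that regime we determine the exponent but not the logarithmic factors.

## 2 The lower bound under moment constrained ambiguity

To treat all grids together, define for $N>0$ and $\omega\ge2$
$$r(N,\omega)=\max\Big\{1,\ \min\big\{N^{1/(\omega-1)},\,(N/a)^{1/\omega}\big\}\Big\}.$$
With $r=r(N,\omega)$, $R>0$ and $c\ge1$, we have $r(cN,\omega)\le cr$ and
$$r>1\ \Rightarrow\ r^{\omega-1}\max\{1,ar\}=N,\qquad R^{\omega-1}\max\{1,aR\}\le cN\ \Rightarrow\ R\le cr.\tag{3}$$
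Every prior satisfies $G_f(y)\le\mathrm{Rev}(f)/(a+\lceil y\rceil)$. If $r>1$, integration over $[0,N]$ gives
$$\mathbb E_f[\min\{x,N\}]\le\mathrm{Rev}(f)\min\{1+\ln N,\ \ln(1+N/a)\}\le\mathrm{Rev}(f)\,(1+\omega\ln r).\tag{4}$$

Our first lemma says that rapidly growing moments can be carried by separate atoms, whose positions can be chosen independently. Given positive numbers $\mu_1,\dots,\mu_n$, put
$$u_1=\max\{1,\mu_1\},\qquad u_i=\mu_i/\mu_{i-1}\quad(2\le i\le n).\tag{5}$$

**Lemma 1** *Let $b_1,\dots,b_n$ be integers with $b_i\ge8u_i$ for all $i$, $b_i\le u_{i+1}/8$ for $i<n$, and $b_n\le X$. There is a prior $f$ on $\{0,b_1,\dots,b_n\}$ with moments $\mu_1,\dots,\mu_n$ such that $f(0)\ge4/5$ and*
$$\tfrac35\,\mu_i/b_i^{\,i}\le f(b_i)\le\tfrac75\,\mu_i/b_i^{\,i}\qquad(1\le i\le n).$$

*Proof* Write $f(b_l)=\xi_l\mu_l/b_l^{\,l}$. The moment equations become $Q\xi=\mathbf 1$, where $Q_{il}=\mu_lb_l^{\,i-l}/\mu_i$. The diagonal entries equal 1, and
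$$Q_{il}=\prod_{k=l+1}^i\frac{b_l}{u_k}\quad(i>l),\qquad Q_{il}=\prod_{k=i+1}^l\frac{u_k}{b_l}\quad(i<l).\tag{6}$$
The hypotheses force the $u_k$ to increase, so $Q_{il}\le8^{-|i-l|}$ and $\|Q-I\|_\infty\le2/7$. The Neumann series gives a solution with $\|\xi-\mathbf 1\|_\infty\le2/5$. Since $\mu_l/b_l^{\,l}\le8^{-l}$, the total mass on $b_1,\dots,b_n$ is at most $1/5$. Place the rest at 0. $\square$

We now give each atom $K+1$ possible positions, so that it can evade any $K$ prices.

**Lemma 2** *Let $\rho\ge1$, $h=\lceil a\rho\rceil$, $D=h/\rho\ge a$ and $B_n=2(64\cdot2^K)^n$. There is an integer $Z$ with*
$$8h\le Z\le B_n\,\rho^{\,e_{n,K}-1}\max\{1,a\rho\}$$
*such that, if $Z\le X$, some family $\mathcal F$ of at most $(K+1)^n$ priors has the following properties.*

1. *Its members have the same first $n$ moments and mean $h$. They are supported on multiples of $h$ in $[0,Z]$ and have mass at least $4/5$ at 0.*
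2. *Every $f\in\mathcal F$ has $\mathrm{Rev}(f)\ge3h/5$ and $\mathbb E_f[x^{n+1}]\le DZ^n\rho^{1/(n!)^K}$.*
3. *For any $y_1,\dots,y_K\ge0$, some $f\in\mathcal F$ has $y_kG_f(y_k)\le2nD$ for all $k$.*

*Proof* Put $\rho_i=\rho^{1/((i-1)!)^K}$ and $u_1=\mu_1=h$. For $i=1,\dots,n$ define
$$z_{i,0}=8u_i,\qquad z_{i,l}=z_{i,l-1}\big\lceil\rho_i^{1/i^l}\big\rceil\quad(1\le l\le K),\qquad u_{i+1}=8z_{i,K},\qquad\mu_{i+1}=\mu_iu_{i+1}.$$
Let $Z=z_{n,K}$. Each ceiling in the recursion costs a factor of at most 2, the exponents of $\rho$ add up to $e_{n,K}-1$, and $h\le2\max\{1,a\rho\}$. This gives the bounds on $Z$.

We claim that
$$\mu_i/z_{i,l}^{\,i-1}\le D\rho_i^{1/i^l}\qquad(1\le i\le n,\ 0\le l\le K).\tag{7}$$
For $i=1$ both sides equal $h$. Passing from $l-1$ to $l$ divides the right side by $\rho_i^{(i-1)/i^l}$ and the left side by at least as much. Passing from $(i,K)$ to $(i+1,0)$ leaves the right side unchanged, while
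$$\mu_{i+1}/z_{i+1,0}^{\,i}\le\mu_i/u_{i+1}^{\,i-1}\le\mu_i/z_{i,K}^{\,i-1}.$$
This proves (7), and consequently
$$z_{i,l-1}\,\mu_i/z_{i,l}^{\,i}\le D\qquad(1\le l\le K).\tag{8}$$

Let $\mathcal F$ consist of the priors of Lemma 1 for all choices $b_i\in\{z_{i,0},\dots,z_{i,K}\}$. Property 1 is immediate. Property 2 follows from $b_1f(b_1)\ge3h/5$, from $\mathbb E_f[x^{n+1}]\le Z\mu_n$, and from (7).

For property 3, fix $i$. One of the $K+1$ disjoint intervals
$$(0,z_{i,0}],\ (z_{i,0},z_{i,1}],\ \dots,\ (z_{i,K-1},z_{i,K}]$$
contains no $y_k$. Take its right endpoint as $b_i$. If $0<y_k\le b_i$, then $b_i=z_{i,l}$ with $l\ge1$ and $y_k\le z_{i,l-1}$. By (8), $y_kf(b_i)\le7D/5$. Summing over $i$ completes the proof. $\square$

**Proposition 1** *Let $r=r(X,e_{n,K})$. Then $\Lambda_{n,K}\ge cr$ and $\Gamma_{n,K}\ge cr/\ln(2r)$, where $c>0$ depends only on $n$ and $K$.*

*Proof* By (2) we may assume $r\ge B_n$. Apply Lemma 2 with $\rho=r/B_n$. Then $Z\le X$ by (3). Let $P$ be the class containing $\mathcal F$.

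Any $K$-price menu earns at most $a+2nD\le3nD$ against some $f\in\mathcal F$, for which $\mathrm{Rev}(f)\ge3\rho D/5$. Thus $\Lambda_{n,K}\ge\rho/(5n)$ and $V_K(P)\le3nD$. Every prior in $P$ has mean $\rho D$, so (1) and (4) give $V(P)\ge\rho D/(1+e_{n,K}\ln r)$. $\square$

For an illustration with known mean and variance, let $a=1$ and $X=q^5$ with $q$ a large integer. Solving the moment equations gives two priors with equal mean and variance, one on $\{0,q^4\}$ and one on $\{q^2,q^5\}$. Their upper atoms have masses asymptotic to $q^{-2}$ and $q^{-4}$. A price $1+y$ earns $O(1)$ against the second prior if $q^2<y\le q^4$, and against the first otherwise. Yet the common mean is asymptotic to $q^2=X^{2/5}$.

## 3 The exact order of the gap

We show next that if all $K$-price menus perform badly, the moments must grow as in Lemma 2. We begin with an identity. Fix $j\ge1$ and define, for $i=j,\dots,1$,
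$$s_i=\sum_{l=1}^Ki^{-l},\qquad\theta_{j+1}=0,\qquad\theta_i=s_i+i^{-K}\theta_{i+1},\qquad\kappa_i=1-(i-1)\theta_{i+1}.$$
Then $\theta_1=e_{j,K}-1$ and $(i-1)s_i=1-i^{-K}$. Backward induction gives $\theta_{i+1}<1/i$, so $1/i\le\kappa_i\le1$.

**Lemma 3** *Let $\mu_1,\dots,\mu_j,u_1,u_{j+1},D$ be positive, and let $u_i=\mu_i/\mu_{i-1}$ for $2\le i\le j$. Put*
$$R_i=\frac{\mu_i}{Du_i^{\,i-1}},\qquad\sigma_i=\frac{u_{i+1}}{u_i}\,R_i^{-s_i}\qquad(1\le i\le j).$$
*Then $R_{i+1}=R_i^{1/i^K}\sigma_i^{1-i}$ for $i<j$, and*
$$u_{j+1}=u_1\,R_1^{\,e_{j,K}-1}\prod_{i=1}^j\sigma_i^{\kappa_i}.\tag{9}$$

*Proof* The first assertion follows from $R_{i+1}=R_i(u_i/u_{i+1})^{i-1}$. It implies
$$(u_{i+1}/u_i)\,R_{i+1}^{\theta_{i+1}}=R_i^{\theta_i}\sigma_i^{\kappa_i}.$$
Starting from $u_{j+1}/u_j=R_j^{\theta_j}\sigma_j$, backward induction gives $u_{j+1}/u_i=R_i^{\theta_i}\prod_{k\ge i}\sigma_k^{\kappa_k}$. $\square$

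The polynomial weight in the next lemma will be needed in Section 5. Until then we use $j=n$, $\varphi=1$ and $N=X$.

**Lemma 4** *Let $P$ be a class of order $n\ge j$. Let $\varphi$ be a polynomial of degree at most $n-j$ with $0\le\varphi\le1$ and $x^j\varphi(x)\le N^j$ on $[0,X]$. Let $\mu_i=\mathbb E[x^i\varphi(x)]$ for $1\le i\le j$; these numbers are constant on $P$. Assume $\mu_1>0$. Define $u_1,\dots,u_j$ by (5), and put $u_{j+1}=N$ and $D=8K^2V_K(P)$. Then $\sigma_i\ge1/8$ for all $i$, and*
$$\mu_1\le8^jD\,r(N,e_{j,K}).\tag{10}$$

*Proof* Fix $i$. Set $y_1=u_i/2$ and $y_{l+1}=(\mu_iy_l/D)^{1/i}$ for $1\le l\le K$. Each ratio $y_{l+1}/y_l$ after the first is the $i$th root of the preceding one. Hence
$$y_{K+1}=y_1\Big(\frac{\mu_i}{Dy_1^{\,i-1}}\Big)^{s_i}\ge\tfrac12u_iR_i^{s_i}.$$
To obtain $\sigma_i\ge1/8$ it suffices to show $y_{K+1}<4u_{i+1}$. Suppose otherwise.

Offer each price $a+\lceil y_l\rceil$, $l\le K$, with probability $1/K$, omitting those above $a+X$. This menu guarantees at most $V_K(P)$. So some $f\in P$ has $y_lG_f(y_l)\le KV_K(P)$ for all $l\le K$. We bound the contributions to $\mu_i=\mathbb E_f[x^i\varphi]$.

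- The range $x<y_1$ contributes at most $\mu_i/2$. For $i\ge2$ its contribution is at most $y_1\mu_{i-1}=\mu_i/2$. For $i=1$, either $y_1=\mu_1/2$ or the range contains only $x=0$.
- Each range $y_l\le x<y_{l+1}$ contributes at most $y_{l+1}^{\,i}G_f(y_l)\le\mu_i/(8K)$.
- If $i<j$, the range $x\ge y_{K+1}$ contributes at most $\mu_{i+1}/y_{K+1}\le\mu_i/4$.
- If $i=j$, the bound $\mu_i/(8K)$ holds for the entire range $x\ge y_K$, because $x^j\varphi\le N^j\le y_{K+1}^{\,j}$.

These ranges cover all $x$, whether or not the $y_l$ increase. Thus $\mu_i\le7\mu_i/8$, a contradiction.

Finally, $D\ge a$ gives $u_1=\max\{1,DR_1\}\ge\max\{1,aR_1\}$. By (9), $R_1^{\,e_{j,K}-1}\max\{1,aR_1\}\le8^jN$, and (3) gives (10). $\square$

Since $\mathrm{Rev}(f)\le a+\mathbb E_f[x]$, this settles the competitive ratio. The gap is smaller by a logarithm because, in a nearly extremal class, nature can spread the mean over many scales.

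**Lemma 5** *Fix $n$ and $K$. Consider a sequence of grids and classes of order $n$ with $r=r(X,e_{n,K})\to\infty$ and $\mu_1/V_K(P)\ge r^{1-o(1)}$, where $\mu_1=\mathbb E[x]$. Then*
$$V(P)\le\Big(1+\frac1{u_1}+o(1)\Big)\frac{\mu_1}{K\ln r}.$$

*Proof* Use the notation of Lemma 4. The hypothesis and (10) give $R_1=r^{1+o(1)}$, so $u_1\ge r^{-o(1)}\max\{1,ar\}$. Comparing (9) with (3) gives $\prod_i\sigma_i^{\kappa_i}\le r^{o(1)}$. Since $\sigma_i\ge1/8$ and $\kappa_i\ge1/n$, every $\sigma_i$ equals $r^{o(1)}$. Lemma 3 now yields
$$\frac{u_{i+1}}{u_i}=r^{s_i/((i-1)!)^K+o(1)}\to\infty,\qquad\frac{\mu_i}{u_{i+1}^{\,i-1}}=D\,r^{1/(i!)^K+o(1)}.$$

Apply Lemma 1 with $b_i=\lfloor u_{i+1}/8\rfloor$ for $i\ge2$, and with $b_1=b$ any integer in $[8u_1,u_2/8]$. Mix the resulting priors with weights $1/(Lb)$, where $L=\sum_b1/b=(K+o(1))\ln r$. The mixture $f$ belongs to $P$.

Fix an integer $y\ge1$. The atoms $b_i$ with $i\ge2$ contribute at most $Dr^{1/2+o(1)}$ to $yG_f(y)$. Before mixing, the atom at $b$ has mass at most $\mu_1/b$. With $y'=\max\{y,\lceil8u_1\rceil\}$, these atoms contribute at most
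$$\frac{y\mu_1}L\sum_{b\ge y'}b^{-2}\le\frac{y'}{y'-1}\cdot\frac{\mu_1}L\le\Big(1+\frac1{u_1}\Big)\frac{\mu_1}L.$$
Hence $\mathrm{Rev}(f)\le a+Dr^{1/2+o(1)}+(1+1/u_1)\mu_1/L$. As $a\le D=\mu_1r^{-1+o(1)}$, the claim follows from (1). $\square$

**Theorem 1** *Fix $n,K\ge1$. For all $m\ge2$ and $a>0$, with $r=r(m-1,e_{n,K})$,*
$$\Gamma_{n,K}=\Theta\Big(\frac r{\ln(2r)}\Big),\qquad\Lambda_{n,K}=\Theta(r).$$
*The implied constants depend only on $n$ and $K$.*

*Proof* Proposition 1 gives the lower bounds. By (10), every $f\in P$ satisfies $\mathrm{Rev}(f)\le a+\mu_1=O(r)V_K(P)$; this is trivial if $\mu_1=0$. Thus (2) gives $\Gamma_{n,K}\le\Lambda_{n,K}=O(r)$.

Suppose that $(V/V_K)\ln(2r)/r\to\infty$ along some sequence of grids and classes. Then $r\to\infty$. Moreover $V\le a+\mu_1$ implies $\mu_1/V_K\ge r^{1-o(1)}$. Lemma 5 and (10) give $V/V_K=O(r/\ln r)$, a contradiction. $\square$

For $a=1$ we have $r=(m-1)^{1/e_{n,K}}$, which is the case described in Section 1.2. If $a$ is chosen adversarially, the exponent becomes $1/(e_{n,K}-1)$. For a posted price these exponents are $1,\,2/3,\,3/5,\dots$, with limit $1/(e-1)$.

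## 4 The leading constant for a posted price

In this section $K=1$ and $j=n$, so $s_i=1/i$ and $\kappa_i=1-(i-1)\sum_{l=i+1}^n i!/l!$. Define
$$c_i=\max_{0\le\zeta\le1}\zeta(1-\zeta)^{i+1}=\frac{(i+1)^{i+1}}{(i+2)^{i+2}}\quad(i<n),\qquad c_n=\max_{0\le\zeta\le1}\zeta(1-\zeta)=\frac14,$$
and
$$\beta_n=\prod_{i=1}^nc_i^{-\kappa_i/(ie_n)},\qquad C_n=e_n\beta_n.$$

**Theorem 2** *For fixed $n\ge1$ and $a>0$, as $m\to\infty$,*
$$\Gamma_{n,1}=(C_n+o(1))\,\frac{(m/a)^{1/e_n}}{\ln m}.$$

*Proof* For large $m$ we have $r=(X/a)^{1/e_n}$.

*Upper bound.* Consider a class with $\mu_1>0$, put $u_{n+1}=X$, and let $y=\zeta u_i$ with $0<\zeta<1$. As in Lemma 4, the range $x\ge y$ contributes at least $(1-\zeta)\mu_i$ to the $i$th moment of every $f\in P$. Hölder's inequality for $i<n$, and $x\le X$ for $i=n$, give respectively
$$G_f(y)\ge(1-\zeta)^{i+1}\mu_i/u_{i+1}^{\,i},\qquad G_f(y)\ge(1-\zeta)\mu_n/u_{n+1}^{\,n}.$$
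Hence $V_1\ge c_iu_i\mu_i/u_{i+1}^{\,i}$ for all $i$. In Lemma 3 with $D=V_1$, this reads $\sigma_i\ge c_i^{1/i}$. Since $u_1\ge aR_1$, identity (9) gives $\mu_1/V_1\le\beta_nr$.

If $\mu_1/V_1\le r/\ln^2r$, then $V/V_1\le1+r/\ln^2r$. Otherwise $u_1\to\infty$, and Lemma 5 gives $V/V_1\le(1+o(1))\beta_nr/\ln r$. Since $\ln r\sim(\ln m)/e_n$, the upper bound follows.

*Lower bound.* Put $u_1=\mu_1=a\beta_nr$, and define recursively
$$u_{i+1}=(c_iu_i\mu_i/a)^{1/i},\qquad\mu_{i+1}=\mu_iu_{i+1}.\tag{11}$$
Lemma 3 with $D=a$ shows that $u_{n+1}=X$ and that $u_{i+1}/u_i$ has order $r^{1/i!}$. By Lemma 1, the moments $\mu_1,\dots,\mu_n$ define a class $P$ for large $m$.

For $f\in P$, split $\mu_1=\int_0^\infty G_f$ at $u_1/\ln m$ and $u_2\ln m$. This gives
$$\mu_1\le\frac{2\mu_1}{\ln m}+\mathrm{Rev}(f)\ln\frac{u_2\ln^2m}{u_1}.$$
Thus $V(P)\ge(1-o(1))\,a\beta_nr/\ln r$. It remains to prove $V_1(P)\le a+o(1)$.

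The price $a$ earns $a$, so consider prices $a+y$ with integers $y=y(m)\ge1$. Passing to a subsequence, assume that $y/u_i$ converges in $[0,\infty]$ for every $i\le n$.

Any moments $\mu_l'=(1+o(1))\mu_l$ can be realized through Lemma 1, taking $b_l=\lceil9u_l\rceil$ if $y>10u_l$ and $b_l=\lfloor u_{l+1}/9\rfloor$ otherwise. By (11), the resulting prior $f'$ satisfies
$$(a+y)G_{f'}(y)=O\Big(\sum_{l:\,y\le10u_l}\frac{a+y}{u_l}\Big)=O(1).\tag{12}$$
If no $y/u_i$ has a finite positive limit, the sum tends to zero. Taking $\mu'=\mu$ then finishes the proof.

Otherwise $y/u_i\to\zeta\in(0,\infty)$ for exactly one $i$. Put $\mu_0=1$ and build a measure $g$ as follows.

- If $i\ge2$, place mass 1 at 0.
- For each $l\in\{1,\dots,n\}\setminus\{i-1,i\}$, place mass $\mu_l/b_l^{\,l}$ at $b_l=\lfloor u_{l+1}/\ln m\rfloor$. Omit $l=i+1$ when $\zeta<1$.
- Place mass $\mu_{i-1}/b^{i-1}$ at $b=\min\{y-1,\lfloor u_i\rfloor\}$.
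- If $\zeta<1$, place mass $(1-\zeta)\mu_i/(b')^i$ at $b'$. Here $b'=\lfloor u_{i+1}/(1-\zeta)\rfloor$ if $i<n$, and $b'=X$ if $i=n$.

The atom $b_l$ supplies moment $l$. The atom $b$ supplies moment $i-1$ and a fraction $\min\{\zeta,1\}+o(1)$ of moment $i$. When present, $b'$ supplies the fraction $1-\zeta$ of moment $i$ and, if $i<n$, a fraction $1+o(1)$ of moment $i+1$. All other relative contributions vanish, by the products in (6). After normalization, $g$ is therefore a prior with moments $(1+o(1))\mu_l$.

The atom $b$ and the atoms $b_l$ with $l<i-1$ lie below $y$. An atom $b_l$ with $l>i$ yields revenue $O((y/u_l)\ln^lm)=o(1)$. The atom $b'$ yields at most $a+o(1)$, by (11) and the definition of $c_i$. So $(a+y)G_g(y)\le a+o(1)$.

Fix $\varepsilon\in(0,1)$, and choose $f'$ as in (12) with $\mu_l'=(\mu_l-(1-\varepsilon)\mathbb E_g[x^l])/\varepsilon$. Then $(1-\varepsilon)g+\varepsilon f'\in P$, and the price earns at most $a+o(1)+O(\varepsilon)$ against this prior. Let $m\to\infty$ and then $\varepsilon\to0$. $\square$

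For the two moment models of [10], on the valuations $1,\dots,m$, we obtain
$$\Gamma_{1,1}\sim\frac{4\sqrt m}{\ln m},\qquad\Gamma_{2,1}\sim\frac52\cdot\frac{(27m/2)^{2/5}}{\ln m}.$$

## 5 Ambiguity with many moments

We now seek bounds whose constants do not depend on $n$. Throughout this section $N=X/n^2$. For each integer $k\ge1$ there is a polynomial $F_k$ of degree $k-1$ such that, with $Y=X/k^2$,
$$0\le F_k\le1\ \text{ and }\ xF_k(x)\le Y\ \text{ on }[0,X],\qquad F_k\ge\tfrac23\ \text{ on }[0,Y].\tag{13}$$
These are the Fejér kernels, recalled in the Appendix together with Markov's inequality.

**Lemma 6** *Let $j\le n$, let $h\le N/8$ be a positive integer, and let $T$ be the set of positive multiples of $h$ in $[0,X]$. Let $\nu$ be a signed measure on $T$ whose moments of orders $1,\dots,j$ vanish. Then some signed measure $\tau$ on $T$ has the same moments of orders $1,\dots,n$ as $\nu$ and satisfies*
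$$\int x\,d|\tau|\le4N^{-j}\int x^{j+1}\,d|\nu|.$$

*Proof* By linear programming duality, the least value of $\int x\,d|\tau|$ equals the maximum of $\int xq(x)\,d\nu$ over polynomials $q$ of degree less than $n$ with $|q|\le1$ on $T$.

In the supremum norm on $[0,X]$, Markov's inequality gives $\|q'\|\le(2/N)\|q\|$. Every point of $[0,X]$ is within $h$ of $T$, so $\|q\|\le1+\|q\|/4$ and hence $\|q\|\le2$. Repeated application gives $\|q^{(j)}\|\le2(2/N)^j$. Thus $q$ differs from its Taylor polynomial $q_0$ of degree $j-1$ at 0 by at most $2(2x/N)^j/j!\le4(x/N)^j$. Since $\int xq_0\,d\nu=0$, the bound follows. $\square$

**Proposition 2** *Let $n\ge j\ge1$, $\delta=1/(j\,(j!)^K)$ and $r=r(N,e_{j,K}+\delta)$. Then $\Gamma_{n,K}\ge cr/\ln(2r)$, where $c>0$ depends only on $j$ and $K$.*

*Proof* Put $\rho=r/B_j$ and $A=16(K+1)^j$. We may assume $\rho\ge2A$. Apply Lemma 2 with $j$ in place of $n$. By (3), $8h\le Z\le Z\rho^\delta\le N$. Property 2 then gives $\mathbb E_f[x^{j+1}]\le DN^j$ for $f\in\mathcal F$.

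Fix $f_0\in\mathcal F$. For each $f\in\mathcal F$, apply Lemma 6 to the restriction of $f_0-f$ to $T$. We obtain $\tau_f$ with $\int x\,d|\tau_f|\le8D$. Let $\eta=\sum_{f\in\mathcal F}|\tau_f|$. The measure $\tau_f+\eta$ is non-negative and has first moment at most $AD$. Its mass is therefore at most $AD/h\le1/2$.

Define a prior $\tilde f$ as $f+\tau_f+\eta$ on $T$, with the remaining mass at 0. All these priors have the moments of orders $1,\dots,n$ of $f_0+\eta$, so they lie in one class $P$ of order $n$. The added measure raises each $yG_f(y)$ by at most $AD$. Property 3 gives $V_K(P)\le(1+2j+A)D$.

The expectation of $xF_n(x)$ is constant on $P$. Evaluating it at any $\tilde f$ and using (13) shows that it is at least $2h/3$. Since $xF_n(x)\le\min\{x,N\}$, relations (1) and (4) give
$$V(P)\ge\frac{2\rho D}{3\,(1+(e_{j,K}+\delta)\ln r)}.\qquad\square$$

**Proposition 3** *Let $n\ge j\ge3$. Then $\Lambda_{n,K}\le C\,r(N,e_{j,K})$, where $C$ depends only on $j$ and $K$.*

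*Proof* Fix a class $P$ and let $S=\sup\{yG_f(y):f\in P,\ y>0\}$. Let $d$ be the power of 2 with $n/(2j)<d\le n/j$, and put $N'=X/d^2\le4j^2N$. Lemma 4, with $\varphi=F_d^{\,j}$ and $N'$ in place of $N$, gives
$$\mu_1:=\mathbb E[xF_d^{\,j}]=O\big(r(N,e_{j,K})\big)V_K(P).\tag{14}$$

We first bound the revenue of high prices. Let $k\in\{1,2,4,\dots,d\}$, $Y=X/k^2$ and $\psi=(xF_k)^3$. The degree of $\psi$ is at most $n$, so $\mathbb E[\psi]$ is constant on $P$. Also $0\le\psi\le\min\{x,Y\}^3$. Some $f'\in P$ satisfies $(Y/30)G_{f'}(Y/30)\le V_K(P)$. Therefore
$$\mathbb E[\psi]\le\int_0^{Y/30}3y^2G_{f'}(y)\,dy+Y^3G_{f'}(Y/30)\le Y^2\Big(\frac S{600}+30V_K(P)\Big).$$
On $[Y/4,Y]$ we have $\psi\ge(Y/6)^3$. Every $f\in P$ thus gives this interval mass at most $216\,(S/600+30V_K(P))/Y$. These intervals cover $[N',X]$. Summing the geometric series over $Y\ge y$ gives
$$yG_f(y)\le S/2+8640\,V_K(P)\qquad(y\ge N').$$

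For $y<N'$, (13) gives $yG_f(y)\le(3/2)^j\mu_1+N'G_f(N')$. Hence
$$S\le(3/2)^j\mu_1+S/2+8640\,V_K(P).$$
Since $\mathrm{Rev}(f)\le a+S$, the claim follows from (14) and (2). $\square$

**Theorem 3** *For every $K\ge1$ and $\varepsilon>0$ there are $c,C>0$ such that, for all $n\ge1$, $m\ge2$ and $a>0$,*
$$c\,r^{1-\varepsilon}\le\Gamma_{n,K}\le\Lambda_{n,K}\le C\,r^{1+\varepsilon},\qquad\text{where }\ r=r\big((m-1)/n^2,\ e_{n,K}\big).$$
*In particular, for the valuations $1,\dots,m$, if $n\to\infty$ and $n=o(\sqrt m)$, then both $\Gamma_{n,1}$ and $\Lambda_{n,1}$ equal $(m/n^2)^{1/e+o(1)}$.*

*Proof* Choose $j\ge3$ with $\delta=1/(j\,(j!)^K)\le\varepsilon/2$. Theorem 1 covers $n\le j$. For $n>j$, the bound $\theta_{j+1}<1/j$, for the recursion of length $n$, gives
$$e_{j,K}\le e_{n,K}\le e_{j,K}+\delta.$$
Increasing $\omega\ge2$ by at most $\delta$ divides $\ln r(N,\omega)$ by at most $1+\delta$. Hence $r(N,e_{j,K})\le r^{1+\delta}$ and $r(N,e_{j,K}+\delta)\ge r^{1-\delta}$. Apply Propositions 2 and 3, absorbing the logarithm into $r^{\varepsilon/2}$. $\square$

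## 6 Concluding remarks

Additional moments do help a seller who posts a price, as suggested in [10], but in the worst case the benefit is limited. On the valuations $1,\dots,m$, learning the variance lowers the exponent of the loss from $1/2$ to $2/5$. Any further $m^{o(1)}$ moments cannot lower it below $1/e$. A second price achieves $1/3$ with the mean alone.

We have not determined the leading constants for $K\ge2$, or the logarithmic factors when $n$ grows. It would also be interesting to find the corresponding exponents for reserve prices with several buyers.

## Appendix: two facts about polynomials

*Markov's inequality* [1, Chapter 5]. A real polynomial $q$ of degree at most $n$ satisfies
$$\max_{[0,X]}|q'|\le\frac{2n^2}{X}\max_{[0,X]}|q|.$$

*The kernels $F_k$.* Write $x=X\sin^2\alpha$ and let $T_k$ be the Chebyshev polynomial of degree $k$. Then
$$F_k(x)=\frac{\sin^2k\alpha}{k^2\sin^2\alpha}=\frac{X\,(1-T_k(1-2x/X))}{2k^2x}$$
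is a polynomial of degree $k-1$, and $xF_k(x)=Y\sin^2k\alpha\in[0,Y]$. Moreover,
$$F_k(x)=1-\frac2{k^2}\sum_{p,p'=0}^{k-1}\sin^2\big((p-p')\alpha\big).$$
Using $|\sin l\alpha|\le|l\sin\alpha|$ for integers $l$, and $\sum_{p,p'}(p-p')^2=k^2(k^2-1)/6$, we get $1-x/(3Y)\le F_k(x)\le1$. This proves (13).
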